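# BIPS: Near-Tight Bounds on Bit-Exact Inter-Step Parallel SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Inter-step parallel optimizers such as EIPO compute many gradient steps at once and aim to recover the sequential trajectory. They are analyzed in real arithmetic, but stored weights are rounded after every step. We ask how much speedup survives when the rounded trajectory must be recovered. We consider plain SGD on a fixed-point grid, with $d$ weights, $T$ steps, learning rate $\eta\le 1/(2L)$, $L$-smooth losses and $Q$ gradient queries per round. All parameters are polynomially bounded in $d$, and we omit factors polylogarithmic in $d$. The answer depends on $s=1/(\eta L\sqrt d)$ and not on the grid spacing.

(i) Under stochastic rounding, the optimal speedup on smooth losses is $\min\{T,Q,1+s\}$. Picard iteration attains it, and no higher-order solver does better.

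(ii) On quadratics with incoherent Hessians, for $Q\le d^{1/3}$, the optimum rises to $\min\{T,Q,1+s\sqrt Q\}$. A new multisecant solver, BIPS, attains it.

(iii) Both lower bounds use losses of condition number below 2, and they also hold for round-to-nearest.

(iv) For $s^2\le Q\le d/\log^{13}d$ and long runs, the quadratic lower bound applies even to approximating the last iterate within a small constant fraction of a grid unit per weight.

## 1 Introduction

A training run does not store the real vector $w_t-\eta\nabla\mathcal L(w_t,\zeta_t)$. It stores a rounded copy. Measured in units of the grid spacing (ulps), the sequential program computes

$$w_{t+1}=w_t+\lfloor u_t-g_t(w_t)\rfloor,\qquad w_t\in\mathbb Z^d, \tag{1}$$

where $g_t$ is the scaled mini-batch gradient and the offset $u_t$ specifies the rounding rule.

EIPO, by Lu et al. [1], regards the trajectory as the root of a triangular system and updates a window of steps in parallel. Its convergence theorem asserts exact recovery in $K\le T$ rounds, and geometric error decay under a dimension-free step-size condition. Its language-model experiments run in bfloat16, and its authors expect deeper multisecant buffers to give further gains. This raises two questions. How far can $K\le T$ be improved for a trajectory that is stored with finitely many bits? And how much can multisecant information contribute?

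**Why rounding changes the answer.** Suppose that one weight is wrong by one ulp. The next update then changes by at most $\eta L$ in Euclidean norm. However, the expected number of rounding decisions that change is the $\ell_1$ norm of this perturbation, which can be $\eta L\sqrt d$. One wrong weight can therefore produce another after about $s=1/(\eta L\sqrt d)$ steps, even when the unrounded dynamics is a contraction.

**Our framework.** This observation explains the behavior of Picard iteration, but it does not limit other solvers. A solver might try many candidate roundings, learn the Hessian, or query future mini-batches in advance. We allow all of this, together with unlimited computation, and count only rounds of queries.

**Why this differs from lower bounds for minimization.** Our hard losses have condition number below 2, so they are easy to minimize. Their rounded trajectories are also easy to approximate within 30 ulps per weight. The difficulty lies entirely in the last few bits.

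We make three contributions.

1. We show that, under stochastic rounding, Picard iteration is optimal up to logarithms on smooth losses, for any polynomial number of queries per round (Theorems 4.1 and 5.1).
2. We propose BIPS (Bit-exact Inter-step Parallel SGD), which spends secant queries only on doubtful rounding decisions. On incoherent quadratics with $Q\le d^{1/3}$, it extends near-linear speedup from $Q\approx s$ to $Q\approx s^2$ (Theorem 4.2).
3. We prove a lower bound on Gaussian quadratics that matches BIPS up to logarithms (Theorem 5.2). In a regime that satisfies EIPO's step-size condition, no solver recovers the rounded trajectory with speedup above $2+o(1)$.

## 2 Related Work

**Inter-Step Parallelism.** PASO [2] applies fixed-point iteration to optimizer trajectories, as had been done for diffusion sampling [5]. EIPO [1] adds an Anderson-type preconditioner. OptEx [3] predicts future gradients, and Araújo et al. [4] use multigrid in time. Gonzalez et al. [6] relate fast parallel evaluation of smooth recurrences to a negative Lyapunov exponent. These guarantees concern real-valued dynamics. Our hard instances are contractions before rounding.

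**Picard Iteration for Discontinuous Maps.** The closest analysis is that of Grazzi and Zanella [7], who obtain an exact speedup of order $\sqrt d$ for random walk Metropolis. They identify the square-root error recursion caused by piecewise constant updates, and they distinguish exact from approximate recovery. Theorem 4.1 follows the same pattern and serves as our baseline. Our new results are the faster solver and the lower bounds against all solvers.

**Rounding and Reproducibility.** Stochastic rounding on a fixed-point grid is an established model of low-precision training [9]. Recent systems obtain identical bits across intra-step parallel layouts [10, 11]. A heuristic calculation in [8, App. B.3] describes how rounding amplifies small discrepancies to the ulp scale. We know of no earlier bound on the parallel rounds needed to reproduce rounded SGD.

**Secant Methods and Query Lower Bounds.** BIPS combines two old ideas: using symmetry when estimating a Hessian from gradient differences [15], and refining a computation only near a rounding boundary [16]. Our lower bounds reveal information round by round, in the tradition of Nemirovski [12]. The Gaussian conditioning step is standard in the study of iterative algorithms [14] and of matrix-vector queries [13].

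## 3 Preliminary

**Rounded Sequential SGD.** Rescale the weights so that the grid is $\mathbb Z^d$, and absorb the learning rate into the mini-batch loss $f_t$. Then $g_t=\nabla f_t$ has Lipschitz constant $h=\eta L$, whatever the original grid spacing. In Eq. (1), $u_t=(1/2,\dots,1/2)$ gives round-to-nearest. Independent uniform $u_t\in[0,1)^d$ give stochastic rounding. We write

$$s=\frac1{h\sqrt d},\qquad \ell=\log d .$$

The *margin* of a real number is its distance to $\mathbb Z$.

**Solvers.** A solver knows $w_0$, the parameters and all offsets. In each of $K$ rounds it submits at most $Q$ pairs $(t,x)$ with $x\in\mathbb R^d$, and receives $f_t(x)$ and $g_t(x)$. It may be randomized. The *optimal speedup* for a class of losses is $T/K^*$, where $K^*$ is the fewest rounds in which some solver outputs $(w_1,\dots,w_T)$ with probability at least $2/3$ on every instance.

**Assumption 3.1 (Smoothness).** *Each $g_t$ is $h$-Lipschitz, $h\le1/2$, and the losses are chosen independently of the offsets.*

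**Assumption 3.2 (Polynomial size).** *For a fixed $A\ge1$, we have $T,Q,1/h\le d^A$. For every choice of offsets, $\|w_t\|\le R:=d^{3A}$.*

Both assumptions apply throughout. Constants may depend on $A$, and $d$ is sufficiently large in terms of $A$. The notation $\tilde\Theta$ hides powers of $\ell$.

Quadratic losses, with $g_t(x)=H_tx+b_t$ and $H_t$ symmetric, are *$\mu$-incoherent* if all off-diagonal entries of $H_t$ have magnitude at most $\mu h/\sqrt d$. Here $\mu\ge1$.

## 4 Proposed Method

### 4.1 Rounded Picard Iteration

Consider a window of $p\le Q$ steps, and relabel its first state as $w_0$. Start from $x^{(0)}_t=w_0$ and iterate

$$x^{(k+1)}_0=w_0,\qquad x^{(k+1)}_{t+1}=x^{(k+1)}_t+\lfloor u_t-g_t(x^{(k)}_t)\rfloor . \tag{2}$$

This is the rounded form of EIPO's identity preconditioner. Each iteration costs one round. If $ph\le1/4$, the root-mean-square error falls geometrically until it reaches order $p/s$. For $p\gg s$, this still allows about $(p/s)^2$ wrong weights.

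### 4.2 Row-Secant Correction

On an incoherent quadratic, the remaining error changes each gradient coordinate by about $(h/\sqrt d)(p/s)$. Only about $(p/s)^2$ of the $pd$ rounding decisions have margins this small. For each such decision $(t,i)$, we compute the secant

$$g_t(x_t+\mathbf e_i)-g_t(x_t)=H_t\mathbf e_i .$$

By symmetry this is row $i$ of $H_t$, so it settles that decision at every possible state. All these secants can be requested in one round. Balancing $(p/s)^2$ against $Q$ suggests $p\approx s\sqrt Q$. We set

$$p=\Big\lfloor\min\Big\{Q,\ \frac{s}{24}\sqrt{\frac{Q}{\mu\ell}}\Big\}\Big\rfloor,\qquad \rho=\frac{3p}s,\qquad \theta=\frac{4\mu h\rho\ell}{\sqrt d}. \tag{3}$$

If $p\le s/2$, BIPS uses the Picard solver of Theorem 4.1(a). Otherwise it repeats the following stage.

**Algorithm 1. One stage of BIPS, starting from an exact state $w_0$.**

1. Run $\lceil\log_2(8R)\rceil$ iterations of Eq. (2). Call the result $x$.
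2. Query $g_t(x_t)$ for $t<p$ and put $Y_t=u_t-g_t(x_t)$. Flag $(t,i)$ if $Y_{t,i}$ has margin at most $2\theta$. Keep only the first $Q$ flags in time order.
3. Obtain $H_t\mathbf e_i$ for every flagged pair.
4. Without further queries, set $z_0=w_0$ and
$$z_{t+1,i}=z_{t,i}+\big\lfloor Y_{t,i}-\mathbf 1\{(t,i)\text{ flagged}\}\,\langle H_t\mathbf e_i,\,z_t-x_t\rangle\big\rfloor .$$
5. Query $g_t(z_t)$ for $t<p$ and check Eq. (1). If a check fails, correct the first wrong state and end the stage there. Otherwise end at $z_p$.

Step 5 guarantees that every accepted state is exact.

### 4.3 Convergence Analysis

**Theorem 4.1 (Picard baseline; proof in App. A.1).** *Under stochastic rounding, Picard iteration on suitably sized windows has the following guarantees.*

*(a) It outputs the exact trajectory with probability at least $1-1/d$ in $O(\ell+\ell T/\min\{Q,1+s\})$ rounds.*

*(b) If every $f_t$ is $(h/3)$-strongly convex, it outputs $y_1,\dots,y_T$ with $\mathbb E\|y_t-w_t\|^2\le900d$ in $O(\ell+\ell T/\min\{Q,1/h\})$ rounds.*

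**Theorem 4.2 (BIPS; proof in App. A.2).** *Assume stochastic rounding, $\mu$-incoherent quadratic losses and $Q\le d^{1/3}$. With probability at least $2/3$, BIPS outputs the exact trajectory in*

$$O\Big(\ell+\frac{\ell\,T}{\min\{Q,\ 1+s\sqrt{Q/(\mu\ell)}\}}\Big)$$

*rounds.*

**Remark 4.3.** *The Hessians may change at every step. They need not commute or be positive semidefinite.*

## 5 Lower Bounds

### 5.1 Instance Settings

Fix any offsets and any $w_0\in\mathbb Z^d$ with $\|w_0\|\le d^A$. Let the $b_t$ be independent and uniform on $[-\nu,\nu]^d$, for an integer $1\le\nu\le d^A$. In both families below, the mini-batch losses are i.i.d.

**Perturbed quadratics.** Let $\chi$ be a smooth radial cutoff with a fixed profile, equal to 1 near 0 and supported in the ball of radius $1/3$. Draw independent $Z_{t,z}\sim N(0,I)$ for $z\in\mathbb Z^d$, and put $\bar Z_{t,z}=Z_{t,z}\mathbf 1\{\|Z_{t,z}\|\le2\sqrt d\}$. Define

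$$f_t(x)=\frac h4\|x\|^2+\langle b_t,x\rangle+\frac{c_\chi h}{\sqrt d}\sum_{z\in\mathbb Z^d}\chi(x-z)\langle\bar Z_{t,z},x-z\rangle . \tag{4}$$

The summands have disjoint supports, and the Hessian of $\chi(y)\langle v,y\rangle$ has norm $O(\|v\|)$ uniformly in $d$. We fix a small absolute $c_\chi>0$ such that $0.4hI\preceq\nabla^2f_t\preceq0.6hI$.

**Gaussian quadratics.** Let the $G_t$ be independent symmetric Gaussian (GOE) matrices, with off-diagonal variance $1/d$ and diagonal variance $2/d$. Define

$$f_t(x)=\tfrac12\langle x,H_tx\rangle+\langle b_t,x\rangle,\qquad H_t=\frac h2I+\frac h{20}G_t . \tag{5}$$

We have $\mathbb P(\|G_t\|>3)\le2e^{-d/4}$ [18]. Hence, with probability $1-o(1)$, all $H_t$ have spectrum in $[0.35h,0.65h]$. By Gaussian tail bounds they are also $\ell$-incoherent with probability $1-o(1)$.

In both families the Hessian bounds give $\|w_{t+1}\|\le\|w_t\|+\|g_t(0)\|+\sqrt d$. This implies $\|w_t\|\le R$.

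### 5.2 Results

**Theorem 5.1 (Smooth losses; proof in App. A.4).** *Let $p=\lceil40\ell^3s/c_\chi\rceil$. If $(K+1)p\le T$, every $K$-round solver outputs $w_T$ on the instance (4) with probability $o(1)$. This holds even if queries return derivatives of all orders.*

**Theorem 5.2 (Quadratic losses; proof in App. A.5).** *Let $s^2\le Q\le d/\ell^{13}$ and $p=\lceil800\ell^6s\sqrt Q\rceil$. There is an absolute constant $c_0>0$ such that the output $\hat w$ of any $K$-round solver on the instance (5) satisfies:*

*(a) If $(2K+2)p\le T$, then $\mathbb P(\hat w=w_T)=o(1)$.*

*(b) If $(2K+2)p\le T-\lceil2\ell/h\rceil$, then $\mathbb P(\|\hat w-w_T\|^2\le c_0d)=o(1)$.*

The proof has two parts. First, $Q$ queries leave the coordinates of the trajectory independent over a window, apart from $\tilde O(Q)$ shared real parameters. The window contains too many close rounding decisions for these parameters to determine. Second, different outcomes of those decisions almost never merge later. The uncertainty therefore survives even through mini-batches that the solver has learned completely.

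**Corollary 5.3 (Optimal speedups; proof in App. A.6).** *Under stochastic rounding, the optimal speedups are as follows.*

| Losses | Optimal speedup | Attained by |
|---|---|---|
| Smooth | $\tilde\Theta(\min\{T,Q,1+s\})$ | Picard |
| $\ell$-incoherent quadratics, $Q\le d^{1/3}$ | $\tilde\Theta(\min\{T,Q,1+s\sqrt Q\})$ | BIPS |

*Both statements remain true for strongly convex losses of condition number below 2.*

**Remark 5.4 (Consequences for EIPO).** *Take $h=d^{-1/4}$, $Q=\lfloor d^{1/8}\rfloor$ and $T=d$. For a window of length $Q$, the step-size condition of [1, Theorem 4.7] holds, since $Q^{3/2}h\to0$. Yet Theorem 5.2 applies with $p=1$. Recovering the rounded endpoint, even within $\sqrt{c_0}$ ulps in root mean square, requires $(1/2-o(1))T$ rounds. An error of 30 ulps requires only $O(\ell T/Q)$ rounds under stochastic rounding.*

### 5.3 Limitations and Discussion

Our results do not contradict the real-arithmetic analysis in [1], or its experiments, which use a nonzero tolerance. They show that such a tolerance can be necessary for any substantial speedup.

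We model plain SGD on a uniform grid, with exact gradients and rounded weights. We do not analyze Adam or floating-point formats. We count query rounds and do not charge for the sequential arithmetic between them. The bounds are asymptotic, and their constants and logarithms are too large to give numerical predictions at current model sizes.

The quadratic upper bound requires incoherence and $Q\le d^{1/3}$. We leave open whether these restrictions can be removed, and what the optimal speedup is for a single full-batch loss.

## 6 Conclusion

Exact inter-step parallelization of rounded SGD is controlled by $\eta L\sqrt d$. On general smooth losses, no preconditioner improves on Picard's worst-case speedup by more than logarithmic factors. On incoherent quadratics with $Q\le d^{1/3}$, secant information gains up to a factor $\sqrt Q$, and this is optimal up to logarithms.

## References

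[1] J. Lu, Z. Gu, Z. Zhu, H. Liu, J. Hou. EIPO: Efficient inter-step parallel optimization. NeurIPS, 2026.

[2] J. Lu et al. PASO: Step parallel stochastic optimization. ICML, 2026.

[3] Y. Shu, J. Fang, Y. T. He, F. R. Yu. OptEx: Expediting first-order optimization with approximately parallelized iterations. NeurIPS, 2024.

[4] G. H. M. Araújo, O. A. Krzysik, H. De Sterck. Parallel-in-iteration optimization using multigrid reduction-in-time. arXiv:2603.20879.

[5] A. Shih, S. Belkhale, S. Ermon, D. Sadigh, N. Anari. Parallel sampling of diffusion models. NeurIPS, 2023.

[6] X. Gonzalez, L. Kozachkov, D. M. Zoltowski, K. L. Clarkson, S. W. Linderman. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817.

[7] S. Grazzi, G. Zanella. Parallel computations for Metropolis Markov chains with Picard maps. arXiv:2506.09762.

[8] Cotangent caching: Fast and certified many-cotangent differentiation for recurrent language models. arXiv:2612.15311.

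[9] S. Gupta, A. Agrawal, K. Gopalakrishnan, P. Narayanan. Deep learning with limited numerical precision. ICML, 2015.

[10] S. Rhyner et al. CertiSum: Bitwise-identical MXFP4 training across platforms and parallelism layouts. arXiv:2611.21584.

[11] H. Zhu et al. Different parallelism, same bits: Bitwise-consistent LLM reinforcement learning with Unimatch. arXiv:2611.37869.

[12] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.

[13] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[14] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.

[15] M. J. D. Powell, Ph. L. Toint. On the estimation of sparse Hessian matrices. SIAM J. Numer. Anal., 1979.

[16] A. Ziv. Fast evaluation of elementary mathematical functions with correctly rounded last bit. ACM TOMS, 1991.

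[17] D. A. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.

[18] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.

## A Proof Appendix

**Basic fact.** If the fractional part of $Y$ is uniform, then $\xi=\lfloor Y+v\rfloor-\lfloor Y\rfloor$ takes values in $\{\lfloor v\rfloor,\lceil v\rceil\}$ and has mean $v$. Thus $\xi$ is a stochastic rounding of $v$, and

$$\mathbb E|\xi|=|v|,\qquad \operatorname{Var}\xi\le|v|,\qquad|\xi-v|\le1 . \tag{6}$$

A probability is *negligible* if it is $d^{-\omega(1)}$. We write $\|x\|_0$ for the number of nonzero coordinates, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

### A.1 Proof of Theorem 4.1

Let $\mathcal F_t$ be generated by $u_0,\dots,u_{t-1}$. Both $w_t$ and $x_t^{(k)}$ are $\mathcal F_t$-measurable. We have $w_t-x_t^{(k+1)}=\sum_{\tau<t}\xi_\tau$. Given $\mathcal F_\tau$, the coordinates of $\xi_\tau$ are independent stochastic roundings of $g_\tau(x^{(k)}_\tau)-g_\tau(w_\tau)$. This vector has $\ell_1$ norm at most $\|x^{(k)}_\tau-w_\tau\|/s$.

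**Exact recovery.** If $s<2$, run sequentially. Otherwise take $p=\min\{Q,\lfloor s/2\rfloor\}$. By (6),

$$\max_{t\le p}\mathbb E\|w_t-x_t^{(k+1)}\|_1\le\frac ps\max_{t\le p}\mathbb E\|w_t-x_t^{(k)}\|_1 .$$

The initial value is at most $2R\sqrt d$. After $O(\ell)$ iterations, each state is therefore wrong with probability at most $1/(dT)$. A union bound over all windows proves (a).

**Mean-square estimate.** Put $\varepsilon_k=\max_{t\le p}\|w_t-x_t^{(k)}\|_{L^2}$. Split $\sum\xi_\tau$ into its conditional means and a martingale. If $ph\le1/4$, then (6) gives

$$\varepsilon_{k+1}\le ph\varepsilon_k+\sqrt{p\varepsilon_k/s}\le\varepsilon_k/2+p/s .$$

Hence

$$\varepsilon_k\le2^{-k}\varepsilon_0+2p/s . \tag{7}$$

**Approximate recovery.** If $h>1/4$, run sequentially. Otherwise take $p=\min\{Q,\lfloor1/(4h)\rfloor\}$, and start each window from the previous output. Let $y$ be the last Picard iterate and $x$ the one before it. We show by induction that $\|y_t-w_t\|_{L^2}\le30\sqrt d$.

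The map $I-g_t$ is a $(1-h/3)$-contraction. Two rounded sequential runs therefore separate by at most $\sqrt d$ per step. By the induction hypothesis, the run launched from the window's starting point has $\varepsilon_0\le d^{O(1)}$. Apply (7) to that run. Since $2p/s\le\sqrt d/2$, after $O(\ell)$ iterations we have $\|x_t-y_t\|_{L^2}\le2\sqrt d$ throughout the window.

The conditional mean of $y_{t+1}-w_{t+1}$ has norm at most $(1-h/3)\|y_t-w_t\|+h\|y_t-x_t\|$. Its total conditional variance is at most $h\sqrt d\,\|x_t-w_t\|$. Therefore

$$\mathbb E\|y_{t+1}-w_{t+1}\|^2\le(30-8h)^2d+32hd\le900d.\qquad\square$$

### A.2 Proof of Theorem 4.2

If $p\le s/2$, then $\min\{Q,1+s\sqrt{Q/(\mu\ell)}\}=O(\min\{Q,1+s\})$, and Theorem 4.1(a) suffices. Assume $p>s/2$. Then

$$1\le\rho^2\le\frac{Q}{64\mu\ell},\qquad ph=\frac{\rho}{3\sqrt d}\le\frac14 .$$

By (7), the last two Picard iterates have $L^2$ error at most $\rho$.

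**Step 1: Counting flags.** Each $Y_{t,i}$ has a uniform fractional part. The expected number of margins at most $2\theta$ is thus at most $4\theta pd=\frac{16}3\mu\ell\rho^2\le Q/12$. Flags are discarded with probability at most $1/12$.

**Step 2: Decomposing the error.** Write $\Delta_t=w_t-x_t=M_t+D_t$, where $M_t$ is the martingale and $D_t$ is the sum of conditional means from App. A.1. Then $\|D_t\|_{L^2}\le ph\rho$. Let $\Sigma$ be the sum of the conditional variances over all steps and coordinates of the window. By (6), $\mathbb E\Sigma\le p\rho/s=\rho^2/3$. Hence $\mathbb P(\Sigma>4\rho^2)\le1/12$.

Split $H_t$ into its off-diagonal and diagonal parts:

$$v_t:=H_t\Delta_t=H_t^{\rm off}M_t+H_t^{\rm off}D_t+H_t^{\rm diag}\Delta_t .$$

Freedman's inequality [17] states that a martingale $N$ started at 0, with increments bounded by $\gamma$ and predictable variation $V$, satisfies

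$$\mathbb P(|N|\ge\theta,\ V\le v)\le2\exp\Big(-\frac{\theta^2}{2v+2\gamma\theta}\Big).$$

Apply it to $(H_t^{\rm off}M_t)_i$, revealing the offsets one coordinate at a time, with $\gamma=\mu h/\sqrt d$ and $v=4\gamma^2\rho^2$. Since $\theta=4\gamma\rho\ell$, the bound is at most $2d^{-3/2}$. There are at most $d^{4/3}$ pairs $(t,i)$. Thus, except with probability $1/12+o(1)$, all the events

$$\mathcal B_t=\{\|H_t^{\rm off}M_t\|_\infty\le\theta\}\in\mathcal F_t$$

hold.

**Step 3: Counting misses.** Call $(t,i)$ a *miss* if $Y_{t,i}$ has margin above $2\theta$ and $\lfloor Y_{t,i}-v_{t,i}\rfloor\ne\lfloor Y_{t,i}\rfloor$. Given $\mathcal F_t$, this has probability at most $(|v_{t,i}|-2\theta)_+$. We use $(a-\theta)_+\le a^2/(4\theta)$, $\|H_t^{\rm off}\|\le2h$, and $\|\Delta_t\|_1\le\|\Delta_t\|^2$ for integer vectors. On $\mathcal B_t$ these give

$$\sum_i(|v_{t,i}|-2\theta)_+\le\frac{h^2\|D_t\|^2}\theta+h\|\Delta_t\|^2 .$$

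The expected number of misses at times where $\mathcal B_t$ holds is therefore at most

$$p\Big(\frac{h^2(ph\rho)^2}\theta+h\rho^2\Big)=\frac{\rho^4}{108\mu\ell d}+\frac{\rho^3}{3\sqrt d}\le\frac1{12},$$

where the last inequality uses $Q\le d^{1/3}$.

**Step 4: Counting stages.** If there are no misses and no flags are discarded, induction gives $z_t=w_t$ throughout the window. A stage thus completes its window with probability at least $1/2$.

Each $z_t$ is $\mathcal F_t$-measurable, because flags are kept in time order. The stage therefore ends at a stopping time, and the same estimate holds conditionally for the next stage. The expected number of stages is at most $2\lceil T/p\rceil$, and each costs $O(\ell)$ rounds. Markov's inequality completes the proof. $\square$

### A.3 Two Lemmas for the Lower Bounds

The *true margins* are those of the coordinates of $u_t-g_t(w_t)$.

**Lemma A.1 (Many close decisions).** *In both hard families, the true margins are independent and uniform on $[0,1/2]$. Consider $m$ consecutive steps, and suppose that $(m-1)h\le1/8$, $\theta\le h$ and $m\theta d\ge4n$. Except with probability $e^{-n/4}$, at least $n$ coordinates have one margin at most $\theta/2$ and all other margins above $2h$.*

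*Proof.* The fractional part of $b_t$ is uniform. It is independent of the past and of the rest of $f_t$, which proves the first statement. Each coordinate qualifies independently with probability $m\theta(1-4h)^{m-1}\ge2n/d$. A Chernoff bound gives the second statement. $\square$

Next consider a recursion with independent coordinates,

$$Y_t=a_t-\lambda_tW_t-\sigma_tZ_t,\qquad W_{t+1}=W_t+\lfloor Y_t\rfloor\qquad(0\le t<m). \tag{8}$$

The $Z_t$ are independent standard Gaussian vectors. The point $W_0\in\mathbb Z^d$ and the parameters $a_t\in\mathbb R^d$, $\lambda_t\in[0,h]$ and $\sigma_t\ge10\ell\theta$ are deterministic, and $0<\theta\le h$.

A coordinate is *close* if one of its margins is at most $\theta$. It is *isolated* if, in addition, all its other margins exceed $h$. For a set $U$ of coordinates, let $\mathcal C(U)$ be the set of vectors in $\{0,\pm1\}^d$ supported on $U$.

**Lemma A.2 (Anti-concentration).** *Let $U$ be the set of close coordinates. Fix $\mathcal A\subseteq\mathbb Z^d$ and $M,n>0$. The following conditions hold simultaneously with probability at most $M(2/3)^n$:*

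- *$W_m\in\mathcal A$ and $|\mathcal A\cap(W_m+\mathcal C(U))|\le M$;*
- *at least $n$ coordinates are isolated;*
- *$\|Z_t\|_\infty\le\ell$ for all $t$.*

*Proof.* For each close coordinate $i$, let $t_i$ be the first step with margin at most $\theta$. Reveal $U$, the times $t_i$, the nearest integer to $Y_{t_i,i}$ and its margin. Reveal also every Gaussian coordinate other than the $Z_{t_i,i}$. What remains is one bit for each $i\in U$, namely the side of the integer on which $Y_{t_i,i}$ lies.

These bits are conditionally independent. Their probabilities are proportional to the Gaussian density at the two candidate values of $Z_{t_i,i}$, which differ by at most $2\theta/\sigma_{t_i}\le1/(5\ell)$.

Call $i$ *pivotal* if one candidate has magnitude at most $\ell$ and the two resulting values of $W_{m,i}$ differ by exactly one. The revealed data determine which coordinates are pivotal. For a pivotal coordinate, the density ratio is at most $e^{(\ell+1)/(5\ell)}<2$, so each outcome has probability at most $2/3$.

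Under the third condition, every isolated coordinate is pivotal. Indeed, changing its bit shifts its state by one. This shifts later values of $Y$ by at most $h$, which changes no later floor.

Now reveal the non-pivotal bits too. Then $W_m$ lies in a known cube $\mathcal Q$ indexed by the pivotal bits, and $\mathcal Q\subseteq W_m+\mathcal C(U)$. The stated conditions require that $\mathcal Q$ have dimension at least $n$, that $|\mathcal A\cap\mathcal Q|\le M$, and that $W_m\in\mathcal A\cap\mathcal Q$. The conditional probability of this is at most $M(2/3)^n$. $\square$

### A.4 Proof of Theorem 5.1

Give the solver all $b_t$. A query $(t,x)$ depends on at most one vector $Z_{t,z}$, and we say that it *touches* $(t,z)$. Divide the last $(K+1)p$ steps into consecutive windows $I_0,\dots,I_K$ of length $p$. Put $I_{K+1}=\{T\}$, and regard the output as touching $(T,\hat w)$ in round $K+1$.

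Let $E_k$ be the event that no pair $(t,w_t)$ with $t\in I_k$ is touched in rounds $1,\dots,k$. The event $E_0$ always holds. We show that $\mathbb P(E_k\setminus E_{k+1})$ is negligible.

Condition on the $b_t$, the solver's coins, the vectors touched in the first $k$ rounds, and all losses before $I_k$. This determines the first state of $I_k$ and the queries of round $k+1$. The unrevealed vectors remain independent standard Gaussians.

Fix $t\in I_{k+1}$. For each step $\tau$ from the start of $I_k$ to $t-1$, put $Z_\tau=Z_{\tau,w_\tau}$ if this vector is unrevealed, and use a fresh Gaussian otherwise. The $Z_\tau$ are independent standard Gaussians, since $w_\tau$ depends only on earlier losses. Run (8) with

$$a_\tau=u_\tau-b_\tau,\qquad\lambda_\tau=h/2,\qquad\sigma_\tau=c_\chi h/\sqrt d .$$

Except with negligible probability, all $Z_\tau$ satisfy $\|Z_\tau\|\le2\sqrt d$ and $\|Z_\tau\|_\infty\le\ell$. If also $E_k$ holds and $t$ is the first violation of $E_{k+1}$, this recursion has the same states and margins as the true run up to time $t$.

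Its length $m$ lies between $p$ and $2p-1$. Take $\theta=c_\chi h/(10\ell\sqrt d)$ and $n=\ell^2$. Then $m\theta d\ge4n$ and $(m-1)h=O(\ell^3/\sqrt d)$, so Lemma A.1 applies. Apply Lemma A.2 with $\mathcal A$ the set of points touched at time $t$ in rounds $1,\dots,k+1$, and with $M=TQ$. The resulting bound $TQ(2/3)^{\ell^2}$ is negligible.

Summing over $t$ and $k$ shows that $E_{K+1}$ holds with probability $1-o(1)$. On this event $\hat w\ne w_T$. $\square$

### A.5 Proof of Theorem 5.2

For a fixed vector $x$, comparison of covariances gives

$$G_tx\ \overset{\rm law}=\ (\|x\|Z+\omega x)/\sqrt d, \tag{9}$$

where $Z\sim N(0,I)$ and $\omega\sim N(0,1)$ are independent. Put $T_0=\lceil2\ell/h\rceil$.

#### A.5.1 Phase 1: Distinct Trajectories Rarely Merge

**Lemma A.3.** *There is an absolute $c>0$ with the following property. Start two runs of (1) on the same instance (5), with the same offsets, from fixed lattice points that differ in $k_0$ coordinates. Let $k_t$ be the number of differing coordinates after $t\le T$ steps. Then*

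$$\mathbb P(k_t=0)\le2e^{-7k_0}+e^{-cd}.$$

*For $t\ge T_0$, the same bound holds for $\mathbb P(k_t\le cd)$.*

*Proof.* Let $\Delta$ be the current difference, let $k=\|\Delta\|_0$, and let $k'$ be the next value of $k$. Since $b_t$ has a uniform fractional part, the next difference is a coordinatewise stochastic rounding of $(I-H_t)\Delta$. By (9), this vector has the law of $(1-\lambda)\Delta-\sigma Z$, where

$$\lambda=\frac h2+\frac{h\omega}{20\sqrt d},\qquad\sigma=\frac{h\|\Delta\|}{20\sqrt d}.$$

Except with probability $2e^{-50d}$, we have $\lambda\in[0,h]$. Condition on such an $\omega$, so that the coordinates are independent. Put $\bar\sigma=\min\{\sigma,1\}$. Since $\Delta$ is an integer vector, $\bar\sigma\ge(h/20)\sqrt{k/d}$.

A number $y$ rounds to zero with probability $(1-|y|)_+$. This has two consequences.

- A zero coordinate becomes nonzero with probability $\mathbb E\min\{1,\sigma|Z_i|\}\ge\bar\sigma/2$.
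- A nonzero coordinate becomes zero with probability at most $\min\{h+\bar\sigma,3/4\}$. The bound $3/4$ holds because the noise points away from zero with probability $1/2$, and then $|y|\ge1/2$.

For $0<\alpha\le7$, we have $e^\alpha-1\le157\alpha$ and $1-e^{-\alpha}\ge\alpha/8$. So for $k\le d/2$,

$$\mathbb E[e^{-\alpha(k'-k)}\mid\omega]\le\exp\big(\alpha[157k(h+\bar\sigma)-d\bar\sigma/32]\big).$$

If $k\le c_1d$, then $hk\le20\sqrt{c_1}\,d\bar\sigma$ and $k\bar\sigma\le c_1d\bar\sigma$. For a small absolute $c_1$, the bracket is at most $-hk$. Hence

$$\mathbb Ee^{-\alpha k'}\le e^{-\alpha(1+h)k}+2e^{-50d}\qquad(k\le c_1d). \tag{10}$$

If $k>c_1d$, then $\mathbb Ee^{-7k'}\le(3/4+e^{-7})^k+2e^{-50d}$. In all cases, therefore,

$$\mathbb Ee^{-7k'}\le e^{-7k}+e^{-c_1d/5}. \tag{11}$$

Iterating (11) proves the first claim for any $c\le c_1/100$.

For the second claim, let $\tau$ be the first time that $k_t>c_1d$. Iterate (10) with $\alpha_t=7(1+h)^{-t}$ to get

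$$\mathbb E\big[e^{-\alpha_{T_0}k_{T_0}}\mathbf 1\{\tau>T_0\}\big]\le e^{-7k_0}+2T_0e^{-50d}.$$

Since $\alpha_{T_0}\le7d^{-1.6}$, it follows that $\mathbb P(\tau>T_0)\le2e^{-7k_0}+4T_0e^{-50d}$. Iterating (11) from time $\tau$ and using Markov's inequality gives

$$\mathbb P(\tau\le t,\ k_t\le c_1d/100)\le e^{0.07c_1d}\big(e^{-7c_1d}+Te^{-c_1d/5}\big).$$

Taking $c=c_1/100$ completes the proof. $\square$

#### A.5.2 Phase 2: A Good Event Independent of the Solver

Set

$$n=Q\ell^8,\quad r=\ell^3\sqrt Q,\quad\theta=\frac{4n}{pd},\quad\sigma_0=\frac{hr}{20\sqrt d},\quad\epsilon=d^{-A-3}.$$

The hypothesis $s^2\le Q\le d/\ell^{13}$ gives

$$p=O(Q\ell^6),\quad n=o(d),\quad r\le\sqrt d/2,\quad(p-1)h\le\tfrac18,\quad2\epsilon\le\theta\le\frac{\sigma_0}{10\ell}\le h .$$

Window $I_j$ consists of steps $1+jp,\dots,(j+1)p$. For a window whose exit time $t^+=1+(j+1)p$ is at most $T$, we use the following notation.

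- The exit state is $w^+=w_{t^+}$.
- $U$ is the set of coordinates with a true margin at most $2\theta$ in the window.
- $\Phi_t$ maps a state at time $t^+$ to the resulting state at time $t\ge t^+$.
- A point $x\in w^++\mathcal C(U)$ is *confused at time $t$* if $\Phi_t(x)=w_t$, or if $t\ge t^++T_0$ and $\|\Phi_t(x)-w_t\|_0\le cd$.

Let $\mathcal G$ be the event that all of the following hold.

1. All $\|H_t\|\le h$, and $r\le\|w_t\|\le R$ for $t\ge1$.
2. All true margins exceed $\epsilon$.
3. Every window has $|U|\le20n$ and satisfies the conclusion of Lemma A.1.
4. For every window and every $t\in[t^+,T]$, at most $e^{n/10}$ points are confused.

We claim that $\mathbb P(\mathcal G)=1-o(1)$. The upper bounds in item 1 were shown in Section 5.1. For the lower bound, the randomness of $b_{t-1}$ makes each coordinate of $w_t$ nonzero independently with probability at least $1/2$. So $\|w_t\|^2\ge d/4$ except with probability $e^{-d/8}$.

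Item 2 fails with probability at most $2Td\epsilon\le2d^{-2}$. Item 3 follows from Lemma A.1 and a Chernoff bound, since $|U|$ is binomial with mean at most $4\theta pd=16n$.

For item 4, condition on the losses before $t^+$. This fixes $w^+$ and $U$, and leaves the later losses independent. If $|U|\le20n$, Lemma A.3 bounds the expected number of confused points by

$$2(1+2e^{-7})^{20n}+3^{20n}e^{-cd}\le3e^{0.04n}.$$

Markov's inequality and a union bound over at most $T^2$ pairs prove the claim.

#### A.5.3 Phase 3: A Lightly Queried Window Is Unpredictable

**Step 1: The information revealed.** Let $V_t^k$ be the span of the points at which $f_t$ is queried in rounds $1,\dots,k$. Put $j_0=0$. Let $j_k$ be the first index after $j_{k-1}$ whose window has received at most $Q$ queries in those rounds. At most $K$ windows are skipped in total, so $j_K\le2K$. The exit time of $I_{j_K}$ is thus at most $(2K+2)p$.

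The *view* $\mathcal V_k$ consists of the solver's coins, all $b_t$, the answers in the first $k$ rounds, and all $G_t$ before $I_{j_k}$. It determines the first state of $I_{j_k}$. It also determines the next queries or, when $k=K$, the output. Define

$$E_k=\{\operatorname{dist}(w_t,V_t^k)\ge r\text{ for all }t\in I_{j_k}\}.$$

Let $\mathcal W_k$ consist of $\mathcal V_k$ together with all $G_t$ after $I_{j_k}$. It determines the maps $\Phi_t$ of this window.

**Step 2: Gaussian conditioning.** Fix $k$. For $t\in I_{j_k}$, let $\Pi$ be the projection onto $V_t^k$, and let $P=I-\Pi$. The queries reveal exactly

$$G_t-PG_tP=G_t\Pi+\Pi G_tP .$$

The GOE is isotropic for the trace inner product, and this component is orthogonal to $PG_tP$. Apply this fact successively to the adaptive queries. It follows that, given $\mathcal W_k$, the matrices $PG_tP$ in the window are independent and have the law of $P\tilde G_tP$ for fresh GOE matrices $\tilde G_t$.

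The state $w_t$ depends only on earlier matrices. By (9), on an enlarged probability space we may therefore write

$$H_tw_t=\lambda_tw_t+\sigma_tZ_t+m_t, \tag{12}$$

where

$$\lambda_t=\frac h2+\frac{h\omega_t}{20\sqrt d},\qquad\sigma_t=\frac{h\|Pw_t\|}{20\sqrt d},\qquad m_t\in V_t^k+G_tV_t^k .$$

Given $\mathcal W_k$, the $Z_t$ and $\omega_t$ are independent standard Gaussians. The vector $m_t$ collects the revealed component and the terms involving $\Pi Z_t$ and $\Pi w_t$.

Let $\mathcal G'$ be $\mathcal G$ together with the conditions $\|Z_t\|_\infty,|\omega_t|\le\ell$ in all the selected windows. Then $\mathbb P(\mathcal G')=1-o(1)$.

**Lemma A.4.** *Let $w^+$ and $U$ refer to $I_{j_k}$. For every $\mathcal W_k$-measurable set $\mathcal A\subseteq\mathbb Z^d$,*

$$\mathbb P\Big(\mathcal G',\ E_k,\ w^+\in\mathcal A,\ |\mathcal A\cap(w^++\mathcal C(U))|\le e^{n/10}\ \Big|\ \mathcal W_k\Big)\le e^{-n/4}.$$

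*Proof.* On $\mathcal G'\cap E_k$, we have $\lambda_t\in[0,h]$ and $\sigma_t\in[\sigma_0,R]$. By (12), also $\|m_t\|\le\ell R$. Choose nets of mesh $\epsilon/(4R)$ in these two intervals and in the ball of radius $\ell R$ in $V_t^k+G_tV_t^k$. The nets are $\mathcal W_k$-measurable. Since $\sum_{t\in I_{j_k}}\dim V_t^k\le Q$, the number of parameter sequences for the window is

$$d^{O(p+Q)}=e^{O(Q\ell^7)}=e^{o(n)}.$$

For each fixed sequence $(\lambda'_t,\sigma'_t,m'_t)$, run (8) from the window's first state. Use the parameters $\lambda'_t,\sigma'_t$, the vectors $a_t=u_t-b_t-m'_t$, and the Gaussians $Z_t$ of (12).

Consider the sequence nearest to the realized parameters. At the true state, it changes each coordinate of (12) by less than $\epsilon$. By item 2 and induction, its recursion follows the true states exactly, and its margins differ from the true ones by less than $\epsilon$. Its close coordinates therefore belong to $U$. By item 3, it has at least $n$ isolated coordinates.

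Thus the event in the lemma implies the event of Lemma A.2 for at least one sequence in the net. A union bound gives probability at most

$$e^{o(n)}e^{n/10}(2/3)^n\le e^{-n/4}.\qquad\square$$

#### A.5.4 Phase 4: Induction over Rounds

**Step 1: The trajectory stays away from the queries.** Item 1 implies $E_0$. For $k<K$ and $t\in I_{j_{k+1}}$, define

$$B_t=\{z\in\mathbb Z^d:\ \|z\|\le R,\ \operatorname{dist}(z,V_t^{k+1})<r\}.$$

This set is determined by $\mathcal V_k$. Since $\dim V_t^{k+1}\le Q$, it is covered by $(3R)^Q$ balls of radius $r+1$. Two lattice points in one such ball differ by a vector of $\ell_1$ norm at most $4(r+1)^2$. Hence

$$|B_t|\le(3R)^Q(2d+1)^{4(r+1)^2}=e^{o(n)}.$$

Suppose that $\mathcal G'$ and $E_k$ hold but $E_{k+1}$ fails. Then $w_t=z$ for some $t\in I_{j_{k+1}}$ and some $z\in B_t$. The set $\mathcal A=\Phi_t^{-1}(z)$ contains $w^+$, and all its points in $w^++\mathcal C(U)$ are confused at time $t$. By item 4, there are at most $e^{n/10}$ of them. Applying Lemma A.4 to each pair $(t,z)$ gives

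$$\mathbb P\big((\mathcal G'\cap E_k)\setminus E_{k+1}\big)\le p\,e^{o(n)}e^{-n/4}\le e^{-n/5}.$$

Summing over $k$ shows that $\mathbb P(\mathcal G'\cap E_K)=1-o(1)$.

**Step 2: The output is wrong.** The output $\hat w$ is determined by $\mathcal V_K$. For (a), apply Lemma A.4 with $k=K$ and $\mathcal A=\Phi_T^{-1}(\hat w)$, using item 4 as above.

For (b), put $c_0=c/8$, let $\hat z$ be a nearest lattice point to $\hat w$, and define

$$\mathcal A=\{x:\ \|\Phi_T(x)-\hat z\|_0\le cd/2\}.$$

Suppose that $\|\hat w-w_T\|^2\le c_0d$. Then $\|\hat z-w_T\|_0\le4c_0d=cd/2$, so $w^+\in\mathcal A$. Every $x\in\mathcal A$ then satisfies $\|\Phi_T(x)-w_T\|_0\le cd$. Since $T\ge t^++T_0$, every point of $\mathcal A\cap(w^++\mathcal C(U))$ is confused at time $T$. Item 4 and Lemma A.4 bound the success probability by $o(1)+e^{-n/4}$. $\square$

### A.6 Proof of Corollary 5.3

Theorems 4.1(a) and 4.2 attain the stated speedups.

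For the converse, first suppose that $KQ<T$. Then some loss $f_t$ is never queried. In either hard family, its vector $b_t$ remains uniform given the solver's information and the rest of the instance. The solver therefore guesses $w_{t+1}$ with probability at most $2^{-d}$. So the optimal speedup is at most $\min\{T,Q\}$.

Theorem 5.1 also bounds the speedup on smooth losses by $O(1+\ell^3s)$. For quadratics with $Q\ge s^2$, Theorem 5.2(a) bounds it by $O(1+\ell^6s\sqrt Q)$. If $Q<s^2$, then $Q<s\sqrt Q$, and the bound $Q$ already suffices.

With probability $1-o(1)$, each random instance belongs to the relevant class and has condition number below 2. The distributional bounds therefore imply the worst-case bounds. $\square$
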